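# Age of Information in Networks of Quasi-Reversible Queues with Overtaking

Claude

*Autonomous unpublished manuscript*

## Abstract

We calculate the Age of Information, up to a bounded error, in open queueing networks where updates take several routes, loop, and overtake each other. Arrivals are Poisson, and nodes are First-Come-First-Served (FCFS) with one or more exponential servers. Other traffic may use no shortcut that is closed to the updates, a condition met by every single-class Jackson network. Give each node an independent exponential length whose rate is its spare capacity. Then the average age equals the expected length of the shortest route, with an explicit error that stays bounded as nodes saturate. If all nodes have one server and all saturate, we obtain the age with a vanishing error.

The same analysis gives an exact result. When one message is flooded through such a network of single-server nodes, the sojourn times of its first copies are independent exponentials. This extends the classical theorem on overtake-free paths to general topologies. We also find the heavy-traffic order of the age in processor-sharing networks with exponential service and comparably loaded nodes.

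## 1 Introduction

A monitor that receives time-stamped updates has, at time $t$, an Age of Information (AoI) $H(t)$, the time elapsed since the freshest received update was generated. We are mainly interested in its time average $\bar H$. The metric is used in sensing, vehicular communication and control, where stale data are of little value [23].

In these applications updates often cross a network. Koukoutsidis [12] proposed to calculate their age through *quasi-reversibility*, under which Poisson inputs produce Poisson outputs. He combined it with the theorem that sojourn times along an *overtake-free* path are independent exponentials [15, 21]. This excludes multiple routes and feedback, and he left multi-server and processor-sharing nodes as an open issue. The restriction is natural, since with overtaking even the delay of one packet across three nodes leads to a boundary value problem [5].

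In this paper we remove the restriction. The age depends on the fastest way across the network, and nothing overtakes the fastest way across. We make this precise by following an *information front*, which spreads from the source along all routes at once. We prove that the network ahead of the front stays in equilibrium, whatever the history of the front. The front is therefore a finite Markov chain. The Poisson-in-Poisson-out property then shows that real updates cannot lag far behind it.

Our main result concerns FCFS nodes with exponential service and Poisson arrivals, under the condition (S) of Sect. 3 that other traffic has no shortcuts of its own. Let node $j$ have $s_j$ servers of rate $\mu_j$ and total throughput $\lambda_j$. Let $X_j$ be independent exponentials with rates $s_j\mu_j-\lambda_j$, and put

$$\Gamma=\min_\pi\sum_{j\in\pi}X_j ,$$

where $\pi$ runs over the loop-free routes of the updates. Then

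$$E[\Gamma]-\sum_{j\in V}\frac1{\mu_j}\;\le\;\bar H\;\le\;E[\Gamma]+2\sum_\pi\frac{\kappa_\pi}{\lambda_\pi}. \tag{1}$$

Here $V$ is the set of nodes that delivered updates can visit, $\lambda_\pi$ is the rate of updates that follow $\pi$, and $\kappa_\pi=1+\sum_{j\in\pi}(s_j-1)$. The error terms do not involve the other traffic, and they stay bounded however close the nodes are to saturation.

Theorem 1 gives the exact law of the front and the flooding result. Theorem 2 gives a sharper form of (1). Theorem 3 reduces the error to $o(1)$ when all nodes have one server and saturate. Theorem 4 admits processor-sharing nodes.

## 2 Related work

The AoI of a single FCFS queue was calculated in [9]. For two M/M/1 queues in tandem the exact mean is given in [7, 16]. For longer tandems, [16] gives an interval whose width is twice the standard deviation of the delay before the last node. An additive formula for overtake-free paths was stated in [12], but it is not exact, as we show in Sect. 5.1.

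Results for FCFS queues with out-of-order delivery mostly concern a single stage of parallel servers [8, 24] or two parallel queues [19]. For one processor-sharing queue with load $\rho$, an upper bound of order $(1-\rho)^{-1/2}$ was conjectured in [6]. General topologies have been solved for memoryless networks without queueing [17, 22], and Maranzatto and Michelen [14] identified the age in gossip networks with a first-passage percolation time. In those models, independent exponential delays are an assumption.

In queueing theory, the closest results are those of Walrand and Varaiya [21] and Melamed [15] on overtake-free paths. Simon and Foley [20] showed that overtaking destroys the independence of sojourn times, and their three-node example was studied further in [5, 11]. The heavy-traffic snapshot principle (see Reiman [18]) suggests $E[\Gamma]$ as a leading-order approximation when all nodes saturate at comparable speeds, but gives no bounded error.

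Kulkarni [13] computed shortest paths with independent exponential lengths, and [1] applied this to networks of queues by modelling the node delays as independent. The rule by which our front spreads is that of the markers of Chandy and Lamport [4]. To our knowledge, its law in a queueing network has not been found before.

## 3 The model

The network has nodes $M=\{1,\dots,m\}$, a source $0$ and a monitor $\partial$. There are finitely many classes of packets. Class $c$ arrives as a Poisson process of rate $\lambda_0^c$, joins node $j$ with probability $r^c_{0,j}$, and moves from $i$ to $j$ with probability $r^c_{i,j}$. Every packet eventually leaves. Arrivals, service times and routing decisions are independent.

We fix one class $c$, the *updates*. An update served at $i$ is delivered to the monitor with probability $r^c_{i,\partial}$. It may also leave undelivered.

Except in Sect. 4.5, node $j$ is FCFS, with an infinite buffer and $s_j$ exponential servers of rate $\mu_j$. Its throughput satisfies $0<\lambda_j<s_j\mu_j$, and the network is stationary. With $N_j$ the number of packets at $j$, put

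$$\rho_j=\frac{\lambda_j}{s_j\mu_j},\qquad \theta_j=s_j\mu_j-\lambda_j,\qquad C_j=P(N_j\ge s_j).$$

We may refine the classes into finitely many *types*, which change in a Markovian way at each move. The traffic equations give the rate $\lambda_j^\tau$ of type $\tau$ at node $j$. We use two classical facts [3], [10, Ch. 3].

- **(Q1)** At a fixed time the nodes are independent, and $N_j$ has the equilibrium law of an M/M/$s_j$ queue. In particular, $P(N_j=n+1)=\rho_jP(N_j=n)$ for $n\ge s_j-1$. Given $N_j$, the types in order of arrival are independent, with probabilities $\lambda_j^\tau/\lambda_j$.
- **(Q2)** The packets leaving the network, sorted by type and last node, form independent Poisson processes. Their past is independent of the present state.

Let $V$ be the set of nodes that a delivered update can visit, assumed nonempty. An update that leaves $V$ for another node never returns and is never delivered. Let $G$ be the directed graph on $\{0\}\cup V\cup\{\partial\}$ with an *arc* $(i,j)$ whenever $r^c_{i,j}>0$. A *route* $\pi$ is a path of $G$ from $0$ to $\partial$ with no repeated vertex. Put

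$$\lambda_\pi=\lambda_0^c\prod_{(i,j)\in\pi}r^c_{i,j},\qquad \kappa_\pi=1+\sum_{j\in\pi}(s_j-1).$$

Updates may also follow itineraries with loops.

A *link* is an ordered pair of nodes along which some class moves at positive rate. For $i,j\in V$, write $i\leadsto j$ if a sequence of links leads from $i$ to $j$ with no intermediate node in $V$. Our only topological assumption is the following.

- **(S)** If $i\leadsto j$, then every path of $G$ from $0$ to $i$ contains a vertex, possibly $0$ or $i$, that has an arc to $j$.

Condition (S) holds in every single-class network. It also holds whenever $V=M$ and every link is an arc of $G$. When $G$ is a single path, it is the usual requirement that there be no forward short-circuit.

## 4 AoI in a network with overtaking

Call an update *new* if it is generated after time $0$, and *old* otherwise. Let $T$ be the first time a new update is delivered. We have $H(t)\ge x$ exactly when no update generated after $t-x$ has been delivered by $t$. By stationarity, $H(t)$ therefore has the law of $T$, a standard observation used for instance in [24]. By ergodicity,

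$$\bar H=E[T].$$

### 4.1 The information front

Imagine a marker that joins the queue of node $j$ at time $t$, behind any packet arriving at that instant. It needs no service, and leaves as soon as a server is free for it. Formally, it leaves at

$$\varphi_j(t)=\min\{u\ge t:\ \text{fewer than } s_j \text{ visits to } j \text{ begin by time } t \text{ and end after } u\}.$$

Two properties follow from the FCFS discipline.

- **(M1)** A packet that enters $j$ after $t$ leaves after $\varphi_j(t)$.
- **(M2)** At most $s_j-1$ of the visits begun by time $t$ end after $\varphi_j(t)$.

The front is obtained by flooding $G$ with markers. The source *fires* at time $0$. When a vertex fires, each of its out-neighbours in $G$ that has not yet been reached is *reached*, and takes that vertex as its *parent*. A node $j$ reached at time $u_j$ fires at time $f_j=\varphi_j(u_j)$. If $f_j>u_j$, we say that $j$ *holds* during $[u_j,f_j)$. Nodes due to fire at the same instant are handled in order of their index. The process runs until all of $V$ has fired, and it does not affect the packets.

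Let $F=u_\partial$, let $\Pi$ be the route formed by the chain of parents of $\partial$, and let $p_\pi=P(\Pi=\pi)$.

By (M1) and induction along its itinerary, a new update enters any $j\in V$ after $u_j$ and leaves it after $f_j$. Hence

$$T>F. \tag{2}$$

Now take an old update with itinerary $\Pi$ that is undelivered at time $F$. There is a first node $j$ of $\Pi$ that it leaves after $f_j$, and it entered that node by time $u_j$. By (M2),

$$\text{at most }\kappa_\Pi-1\text{ old updates with itinerary }\Pi\text{ are undelivered at time }F. \tag{3}$$

### 4.2 The distribution of the front

Assume (S). A holding node fires at a service completion, so it releases one packet at that instant. A packet that enters a node at the instant the node is reached is called its *escort*. We will show that the front obeys three rules, with all choices independent.

1. A node $j$ that is reached holds with probability $C_j$ if it has no escort, and with probability $C_j/\rho_j$ if it has one. Otherwise it fires at once and releases no packet.
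2. A holding node $j$ fires at rate $\theta_j$.
3. If the firing node has an escort, the released packet is the escort with probability $1/s_j$. In all other cases it has type $\tau$ with probability $\lambda_j^\tau/\lambda_j$. It is routed as usual.

These rules define a finite Markov chain. Its state is the set of fired vertices, together with the types of the escorts at holding nodes.

**The region ahead of the front.** Let $Z$ contain the unreached nodes of $V$. Let it also contain each node outside $V$ from which links lead to an unreached node of $V$ with no intermediate node in $V$. The set $Z$ decreases with time.

Once the firings at a given instant are complete, *every link into $Z$ starts in $Z$ or at a holding node.* Indeed, a node outside $V$ with a link into $Z$ belongs to $Z$. If a fired node $i$ had a link into $Z$, then $i\leadsto j$ for some unreached $j$. The chain of parents of $i$ consists of fired vertices, and by (S) one of them has an arc to $j$. So $j$ would have been reached.

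Say that a packet is *ahead* if it is in $Z$, or if it is in a holding node $j$ on a visit begun by time $u_j$. All other packets are *behind*. By the previous paragraph, packets behind never influence packets ahead.

Let $\mathcal G_t$ record, up to time $t$, the front and its released packets, and the types and moves of all packets from the moment they fall behind or leave the network. We prove the following invariant.

> **(I)** Given $\mathcal G_t$, the nodes of $Z$ and the parts of the holding nodes that are ahead are mutually independent. Each node of $Z$ has its law from (Q1). The future output of a holding node $j$ consists of Poisson streams with rates $\lambda_j^\tau$. They stop after an independent exponential time of rate $\theta_j$, when the node fires and follows rule 3.

Just before time $0$, (I) follows from (Q1). We show that it is preserved at firings and between them.

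**At a firing.** Packets that now fall behind are independent of those that stay ahead, so revealing them changes nothing. Consider a newly reached node $j$. It was in $Z$, so its content has the law (Q1), with $N$ packets, say. Let $e\in\{0,1\}$ be its number of escorts.

The node holds exactly when $N+e\ge s_j$. Since $P(N\ge s_j-1)=C_j/\rho_j$, this gives rule 1. Given that it holds, it fires at its $J$-th service completion, where

$$J=N+e-s_j+1,\qquad P(J=n)=(1-\rho_j)\rho_j^{\,n-1},\quad n\ge1 .$$

Until then, all its servers work on packets that are ahead. Completions thus occur at rate $s_j\mu_j$, and each is the last with probability $1-\rho_j$, independently. By Poisson thinning, the completions before the last form a Poisson process of rate $\lambda_j$, stopped at an independent exponential time of rate $\theta_j$.

An escort starts service only after $J-1$ completions. So it is not among the first $J-1$ departures, and by memorylessness it is the $J$-th with probability $1/s_j$. The other packets have independent types, and the order of departures does not depend on types. Hence the output of $j$ is as described in (I).

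We treat the nodes reached at this instant one at a time. Each step examines only the content of one node, so independence is preserved.

**Between firings.** Extend the Poisson output streams of the holding nodes to all future times. The nodes of $Z$ then form an open network, fed by independent Poisson streams from outside and from the holding nodes. No other node has a link into $Z$. The input rates are therefore exactly the remaining terms in the original traffic equations for $Z$, so this smaller network has the same rates $\lambda_j^\tau$. It starts in equilibrium.

By (Q2), at any later time its state is in equilibrium and is independent of its past departures. The state is also independent of the future of its input streams and, by thinning, of the streams not directed into $Z$.

The evolution behind the front is determined by its initial state, the departures from $Z$, the streams not directed into $Z$, and its own service times and routing decisions. Observing it therefore leaves the conditional law ahead unchanged. The exponential firing clocks are independent of all these objects and are memoryless. Thus (I) persists until the first clock rings, and at that moment it holds for $Z$ and for the other holding nodes. This proves (I), and with it rules 1–3.

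**Comparison with independent lengths.** Realize the chain with independent exponentials $X_j$ of rate $\theta_j$ and independent uniform variables $U_j$. Node $j$ holds if $U_j$ is at most the probability in rule 1, and it then holds for time $X_j$. With $I_j$ the indicator that it holds,

$$F=\min_\pi\sum_{j\in\pi}I_jX_j,\qquad I_j\ge \mathbf 1\{U_j\le C_j\}.$$

Hence $0\le\Gamma-F\le\sum_{j\in V}X_j\mathbf 1\{U_j>C_j\}$. The $j$-th term has mean $(1-C_j)/\theta_j$. This is at most $1/\mu_j$, because $\theta_j=\mu_jE[(s_j-N_j)^+]\ge\mu_j(1-C_j)$.

**Flooding a real message.** Suppose that $s_j=1$ on $V$. Replace the markers by copies of one message, sent at time $0$, which queue and are served like ordinary packets. A node is reached when its first copy arrives. It fires when that copy completes service, and then sends a copy along each of its arcs. Later copies are discarded.

Copies never enter $Z$, so the proof of (I) applies with $J=N+1$. Every node now holds, no ordinary packet is released at a firing, and there are no escorts. Each reached node fires at rate $\theta_j$, whatever the past. This is the law of the process driven by the independent clocks $X_j$. We have proved the following.

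**Theorem 1.** *Consider the FCFS network of Sect. 3 under (S).*

*(a) The front is the Markov chain given by rules 1–3, and it is Markov with respect to $(\mathcal G_t)$. Moreover,*

$$0\le E[\Gamma]-E[F]\le\sum_{j\in V}\frac1{\mu_j}.$$

*(b) If the nodes of $V$ have one server and one message is flooded over $G$, the sojourn times of its first copies at the nodes $j\in V$ are independent exponentials with rates $\mu_j-\lambda_j$. In particular, its delivery time has the law of $\Gamma$.*

When $G$ is a path, (b) is the classical theorem [15, 21]. The example of [20], with $G$ the path $1\to2\to3$ and other traffic on the link $(1,3)$, shows that (S) cannot simply be dropped.

The fired set grows at every step, so first-step analysis gives the law of $F$ and the $p_\pi$ by finite recursions. For $E[\Gamma]$ the recursion is that of [13]. Let $R(B)$ be the set of out-neighbours of $B$ outside $B$. Then $E[\Gamma]=\gamma(\{0\})$, where $\gamma(B)=0$ if $\partial\in R(B)$, and otherwise

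$$\gamma(B)=\frac{1+\sum_{j\in R(B)}\theta_j\,\gamma(B\cup\{j\})}{\sum_{j\in R(B)}\theta_j}.$$

### 4.3 From the front to the AoI

We now bound $T-F$. Let $\psi(p)=p(1+\ln(1/p))$ and $\psi(0)=0$. This function increases on $[0,1]$ from $0$ to $1$. If $\xi$ is a unit exponential and $A$ is any event, then

$$E[\xi\mathbf 1_A]\le\psi(P(A)). \tag{4}$$

This follows from $\xi\mathbf 1_A\le y\mathbf 1_A+(\xi-y)^+$ with $y=\ln(1/P(A))$.

Consider a stationary *stream* of updates, all of which are delivered, whose generation times and delivery times are each Poisson with rate $\nu$. The updates with itinerary $\pi$ form such a stream, with $\nu=\lambda_\pi$. To see this, use thinning at the source, and (Q2) with types that record the itinerary until a node is repeated.

Let $n(t)$ be the number of new updates of the stream delivered by time $t$, minus the number of old ones not delivered by $t$. It increases by one at each delivery. Let $d_i$ be the time at which it reaches $i$, and put $D_i=d_i-d_{i-1}$.

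Since $n(d_1)=1$, we have $T\le d_1$. Let $K$ be the number of old updates of the stream that are undelivered at time $F$. Then $n(F)\ge-K$, so $d_{-K}\le F$. Therefore

$$T-F\le\sum_{i=0}^{K}D_{1-i}. \tag{5}$$

The $D_i$ need not be exponential, because their labels depend on the generation times. Let $P^0$ be the Palm distribution of the generation times, and let $a_1$ be the first one after $0$. Moving the origin to $a_1$ shifts the labels by one, so $(D_i)$ is stationary under $P^0$.

Since deliveries are Poisson, the empirical distribution of $D_1,\dots,D_n$ converges almost surely to the exponential law of rate $\nu$. This event is invariant under time shifts, so it also has $P^0$-probability one. Hence under $P^0$ each $D_i$ is exponential with rate $\nu$, as is $a_1$. The Palm inversion formula [2, Ch. 1] and (4) give

$$P(D_i>x)=\nu E^0\big[a_1\mathbf 1\{D_i>x\}\big]\le\psi(e^{-\nu x})=(1+\nu x)e^{-\nu x}. \tag{6}$$

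Thus $D_i$ is stochastically smaller than a sum of two exponentials of rate $\nu$. Applying (4) to each of them gives $E[D_i\mathbf 1_A]\le2\psi(P(A))/\nu$. With (5), for every event $A$,

$$E[(T-F)\mathbf 1_A]\le\frac2\nu\sum_{i\ge0}\psi\big(P(A\cap\{K\ge i\})\big). \tag{7}$$

Take the stream of updates with itinerary $\pi$, and $A=\{\Pi=\pi\}$. By (3), only the first $\kappa_\pi$ terms of (7) can be nonzero. Summing over $\pi$ and using (2), we obtain the main result.

**Theorem 2.** *In the FCFS network of Sect. 3,*

$$E[F]\;\le\;\bar H\;\le\;E[F]+2\sum_\pi\frac{\kappa_\pi\,\psi(p_\pi)}{\lambda_\pi}. \tag{8}$$

*Under (S), $E[F]$ and the $p_\pi$ are given by rules 1–3, and (1) holds.*

Since $T>F$ on the same probability space, the last term of (8) also bounds the Wasserstein distance between the laws of $H(t)$ and $F$.

### 4.4 Heavy traffic

Assume (S), and let every node of $M$ have one server. Fix the arrival rates and the routing, and let $\mu_j\downarrow\lambda_j$ for all $j$, at any relative speeds. We will find the limiting law of $T-F$.

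Let the type of an update record its itinerary until a node is repeated. The word *asymptotically* will mean up to an error in total variation that tends to zero. By Theorem 1, asymptotically every node of $V$ holds and, for fixed $h$, no two firings lie within $h$ of each other.

**Claim.** *Fix $h>0$ and a path $\omega$ of $G$, with no repeated vertex, from $0$ to $j\in V\cup\{\partial\}$. On the event that $\omega$ is the chain of parents of $j$, the following holds asymptotically. The arrivals to $j$ in $(u_j,u_j+h]$, timed from $u_j$, form independent Poisson processes with the equilibrium rates of their types. They are independent of the whole trajectory of the front. The new updates among them are exactly the packets of type $\omega$.*

We use induction on the length of $\omega$. Let $(i,j)$ be its last arc and $\omega'$ its part up to $i$. Condition first on the front up to time $u_j$. Apart from external arrivals, only three kinds of nodes can send packets to $j$. For $j\in V$, this is because $j$ was in $Z$ until $u_j$. For $j=\partial$, it is because no node with an arc to $\partial$ fired before $i$.

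- *Other nodes that were already holding.* By (I), their outputs are Poisson with the equilibrium rates.
- *Nodes $k$ that were in $Z$ just before $u_j$.* By (I), they were in equilibrium. Asymptotically each contains more packets than it serves in time $h$, with independent types. Its output is thus asymptotically Poisson with rates $\mu_k\lambda_k^\tau/\lambda_k\to\lambda_k^\tau$.
- *The parent $i$, if $i\ne0$.* Its queue at time $u_j=f_i$ begins with the packets that arrived just after $u_i$. Apply the induction hypothesis with an arbitrarily long window. For each fixed $n$, the first $n$ of these packets asymptotically have independent equilibrium types, independent of the front, and are new exactly when of type $\omega'$. Their services begin at or after $u_j$. So the output of $i$ is also asymptotically Poisson with the equilibrium rates.

By (I), these outputs are asymptotically independent, since the queue at $i$ is behind the front and the others were ahead. After routing and superposition, the traffic equations give the stated rates at $j$.

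Only a fired vertex can send a new update to $j$, and $i$ is the only fired vertex with an arc to $j$. Type $\omega$ arises only from type $\omega'$ at $i$, or directly from the source if $i=0$. This identifies the new updates.

Finally, the arrivals in question are $\mathcal G_{u_j+h}$-measurable, and asymptotically the front does not move during the window. By the Markov property in Theorem 1(a), they are asymptotically independent of its later trajectory too. The claim is proved.

Taking $j=\partial$ gives

$$P(\Pi=\pi,\ T-F>x)=p_\pi e^{-\lambda_\pi x}+o(1).$$

By (3), (5) and (6), the left side is at most $(1+\lambda_\pi x)e^{-\lambda_\pi x}$. We may therefore integrate over $x$ by dominated convergence.

**Theorem 3.** *Assume (S) and that all nodes are single-server FCFS. If arrival rates and routing are fixed and $\mu_j\downarrow\lambda_j$ for all $j\in M$, at any relative speeds, then*

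$$\bar H=E[F]+\sum_\pi\frac{p_\pi}{\lambda_\pi}+o(1). \tag{9}$$

### 4.5 Processor-sharing nodes

Now let some nodes be single-server processor-sharing (PS) queues with exponential service. Fix the arrival rates, the routing and the $s_j$, and let the service rates vary below a constant $\mu^*$.

Properties (Q1) and (Q2) remain valid, even with type-dependent phase-type service at the PS nodes [3, 10]. At such a node $N_j$ is geometric, and the types are independent with probabilities proportional to their loads.

At PS nodes put $\varphi_j(t)=t$ and $X_j=0$. Then (M1) holds, and these nodes fire as soon as they are reached. The proofs of (2), (I), Theorem 1(a) and (7) are unchanged, with holding probability zero at PS nodes. Only (3) fails.

**Upper bound.** We apply (7) to updates that need little service. For $\delta\le1/\mu^*$, an exponential of rate $\mu_j$ is an exponential of mean $\delta$, followed with probability $1-\mu_j\delta$ by an independent exponential of rate $\mu_j$. This is checked with Laplace transforms. Call a visit *short* if the second phase is absent, and record this in the type.

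Let $\pi$ contain $k$ PS nodes, each with $1-\rho_j\ge\varepsilon$. The updates that follow $\pi$ and make only short PS visits form a stream whose rate $\nu$ is of order $\delta^k$. Let $Y_j$ be the number of them at the PS node $j$ just before $u_j$. By (I) and thinning according to their future choices, $Y_j$ is geometric with mean $\nu\delta/(1-\rho_j)$. On $A=\{\Pi=\pi\}$, the argument for (3) gives

$$K\le\kappa_\pi-1+\sum_{j\in\pi,\ j\text{ PS}}(1+Y_j).$$

We have $P(Y_j\ge n)\le\exp(-n/(1+\nu\delta/\varepsilon))$ and $\psi(p)\le2\sqrt p$. By a union bound, the sum in (7) is $O(1+\nu\delta/\varepsilon)$. Choosing $\delta=\varepsilon^{1/(k+1)}/\mu^*$ gives

$$E[(T-F)\mathbf 1_A]=O(\delta^{-k}+\delta/\varepsilon)=O\big(\varepsilon^{-k/(k+1)}\big). \tag{10}$$

If all nodes of $V$ are PS, then $F=0$ and every $u_j=0$. For any route, $K=\sum_{j\in\pi} Y_j$, and the law of $Y_j$ follows from stationarity without (S). So (10) holds with $A$ the whole space and with $k=\ell$, the least number of nodes on a route.

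**Lower bound.** Suppose that all nodes of $V$ are PS, with $1-\rho_j$ of order $\varepsilon\to0$. Put $t=\eta\varepsilon^{-\ell/(\ell+1)}$ for a constant $\eta$. For a small constant $b$, with probability at least $3/4$ every node of $V$ has at least $2b/\varepsilon$ packets at time $0$. Departures from a node occur at rate at most $\mu^*$, and $t=o(1/\varepsilon)$. So for small $\varepsilon$, with probability at least $2/3$ all these nodes keep at least $b/\varepsilon$ packets throughout $[0,t]$.

On this event no visit receives more than $t\varepsilon/b$ units of service during $[0,t]$. A new update delivered by time $t$ must need at most this amount at each of its first $\ell$ visits. The expected number of updates generated in $(0,t]$ with such requirements is at most

$$\lambda_0^c\,t\,(\mu^*t\varepsilon/b)^\ell=O(\eta^{\ell+1}).$$

For small $\eta$ this is below $1/6$, and then $P(T>t)\ge1/2$.

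**Theorem 4.** *Allow exponential PS nodes, with fixed arrival rates, routing and server numbers, and bounded service rates.*

*(a) Assume (S). If every route has at most $k$ PS nodes, each with $1-\rho_j\ge\varepsilon$, where $0<\varepsilon<1$, then*

$$\bar H=E[\Gamma]+O\big(\varepsilon^{-k/(k+1)}\big),$$

*where PS nodes have length zero in $\Gamma$.*

*(b) If all nodes of $V$ are PS with $1-\rho_j=\Theta(\varepsilon)$, and the shortest route has $\ell$ nodes, then $\bar H=\Theta\big(\varepsilon^{-\ell/(\ell+1)}\big)$ as $\varepsilon\to0$. Condition (S) is not needed.*

In case (b) the mean delay has order $1/\varepsilon$, so the age is of smaller order than the delay.

## 5 Examples

### 5.1 Queues in tandem

Consider $n$ single-server FCFS queues in tandem, with one class of rate $\lambda$. By rules 1 and 3, node $j$ fails to hold with probability $\prod_{i\le j}(1-\rho_i)$. Summing the mean holding times and applying (8), we get

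$$E[F]=\sum_{j=1}^n\frac1{\mu_j-\lambda}-\frac{1-\prod_j(1-\rho_j)}{\lambda},\qquad E[F]\le\bar H\le E[F]+\frac2\lambda .$$

The width of this interval depends neither on $n$ nor on the service rates. For $\lambda=1$ and loads $0.1$, $0.5$ and $0.9$, the interval is $[9.16,\,11.16]$, and the explicit terms of (9) give $10.16$. The simulations in [16] give values between $9.86$ and $10.3$.

The constant $2$ cannot be lowered. For identical queues we have $\bar H\ge1/\lambda+n/\mu$, and so $\lambda(\bar H-E[F])\to2$ when $\rho\to0$ with $n\sim\rho^{-3/2}$.

For identical queues, the formula of [12] equals $n/(\mu-\lambda)-(n\rho^2-1)/\lambda$. This falls below our lower bound whenever $n\rho^2\ge2$. For $n=10$, $\mu=1$ and $\lambda=1/2$ it gives $17$, whereas $\bar H>18$. The derivation in [12] treats the interarrival time at the source as if it were the interarrival time at each later node.

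### 5.2 A network with two routes and feedback

Updates of rate $\lambda$ enter node 1. They go to node 2 or node 3 with probabilities $\alpha_2$ and $\alpha_3=1-\alpha_2$, and then to node 4. From there they return to node 1 with probability $q$, and are otherwise delivered. All nodes are single-server FCFS.

By rules 1 and 3, nodes 2 and 3 both hold with probability

$$\beta=\rho_1(\alpha_2\rho_3+\alpha_3\rho_2)+(1-\rho_1)\rho_2\rho_3 .$$

Node 4 has an escort exactly in that case. Hence, at every load,

$$E[F]=\frac{\rho_1}{\theta_1}+\frac{\beta}{\theta_2+\theta_3}+\frac{\beta+(1-\beta)\rho_4}{\theta_4}.$$

Put $w_i=\theta_i/(\theta_2+\theta_3)$ for $i=2,3$. The route through $i$ has $\lambda_\pi=\lambda\alpha_i(1-q)$, and in heavy traffic $p_\pi=w_i+o(1)$. Expanding $E[F]$ in (9) gives

$$\bar H=\frac1{\theta_1}+\frac1{\theta_2+\theta_3}+\frac1{\theta_4}+\frac{q(2-q)}{\lambda(1-q)}\left(\frac{w_2}{\alpha_2}+\frac{w_3}{\alpha_3}\right)+o(1).$$

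The mean delay, by contrast, is

$$\frac{1}{1-q}\left(\frac1{\theta_1}+\frac{\alpha_2}{\theta_2}+\frac{\alpha_3}{\theta_3}+\frac1{\theta_4}\right).$$

In the age, the two branches pool their spare capacities, although the routing ignores the queue lengths. At given spare capacities, feedback multiplies the delay but adds only a bounded term to the age.

## 6 Conclusions and open issues

In exponential FCFS networks satisfying (S), the information front has an explicit law, and the average age is within a bounded distance of an expected shortest-route length. If $W\subseteq V$ meets every route, then

$$\frac1{\sum_{j\in W}\theta_j}\le E[\Gamma]\le\min_\pi\sum_{j\in\pi}\frac1{\theta_j}.$$

So, with fixed arrival rates and routing, the age diverges exactly when the smallest spare capacity on every route tends to zero. The mean delay diverges as soon as one node used by the updates saturates.

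Several questions remain. We have not found the exact age at a fixed load, and the error term in (8) is large when a route that is often the fastest carries few updates. The recursions for the front can have exponentially many states. Without (S), inequality (8) still holds, but the law of $F$ is unknown. For processor-sharing networks, the constant in Theorem 4(b) remains to be determined.
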